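# Can a Delay Attacker Choose the Equilibrium? A Sharp Threshold for Stochastic Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic mirror descent avoids unstable equilibria because its sampling noise drives it away from them. We show that an attacker who only postpones reports, without altering or dropping any, can defeat this mechanism, and we determine the delay required, including the leading constant. For learning rates $\eta_t\propto t^{-a}$ with $0<a<1$, the critical delay at a hyperbolic unstable equilibrium is

$$d_t^*=\sqrt{\frac{(1-a)\ln t}{\kappa\,\eta_t}},$$

where $\kappa$ is the value of a deterministic control problem. Below this threshold, convergence to the equilibrium has probability zero under every attack. Above it, an attacker achieves convergence with probability arbitrarily close to one. In congestion games with finitely many vehicles, the attacker can thus impose any regular Nash equilibrium from any fully mixed initial profile. Time stamps raise the tolerable delay to $o(1/\eta_t)$.

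## I. Introduction

Navigation platforms learn their recommendations from travel-time reports, and an attacker on the channel can hold those reports back. Pan, Li and Zhu [1] asked whether stochastic mirror descent is vulnerable to such an attack. In their model, reports arrive in bundles, without time stamps and at most $d$ rounds late. For a continuum of vehicles, they bound the loss in the Beckmann potential after $T$ rounds by $\tilde O(\sqrt{d^3/T})$.

A bound of this kind says that traffic approaches *some* equilibrium, which suffices when the potential is convex. A finite fleet, however, can have equilibria of very different quality. Mirror descent does well there because it discards the unstable ones [2], an instance of the classical avoidance of traps by stochastic approximation [3], [4]. This paper determines when that protection survives a delay attack.

Near an equilibrium, reports are almost pure noise. By holding those that point one way, the attacker can displace the iterate by order $\eta_td_t$ in any direction. The fluctuations it must counter have order $\sqrt{\eta_t\ln t}$. This explains the order of the threshold, but its exact location raises two difficulties.

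The first is to exclude every adaptive attack. We tilt the law of the reports and average the attacker's reaction, which turns a successful attack into a deterministic causal controller. The second is to turn a controller that survives one disturbance into an attack that survives forever. We do this by averaging time-shifted copies of the controller.

Theorem 1 gives the threshold for general stochastic approximation, including stochastic gradient descent (SGD) at a nondegenerate saddle. Theorem 2 gives a zero-one law for equilibrium selection in congestion games. For the standard rate $\eta_t\propto t^{-1/2}$, the critical delay is only of order $t^{1/4}\sqrt{\ln t}$. The attacked system still converges to a Nash equilibrium, so vanishing regret does not rule out a successful attack.

## II. Related Work

Avoidance of traps goes back to Pemantle [3] and to Brandière and Duflo [4]; see also [5]–[7]. The theorem of [4] tolerates square-summable perturbations of the drift. At our threshold the perturbation has size $\sqrt{\eta_t\ln t}$, which is not square-summable. Kleinberg, Piliouras and Tardos [2] showed that multiplicative weights selects weakly stable equilibria of atomic congestion games.

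Sufficient conditions for asynchronous methods to escape saddles appear in [8], [9]. Rates under data-dependent delays [10], [11] control convex suboptimality or gradient norms, and do not distinguish between stationary points. The saddle-point attack of [12] falsifies gradients. Shumailov et al. [13] show, largely by experiment, that reordering training data can derail SGD. We know of no earlier sharp threshold for trapping by delay alone.

We borrow the virtual iterate from [10], [14], and the batching used in our defense from [15]. The connection between small-noise escape probabilities and differential games is classical [16]. The version needed here is proved directly.

## III. Problem Formulation

**Congestion Game with a Finite Fleet.** Vehicle $i\in\{1,\dots,N\}$ has a finite path set $\mathcal P_i$. A link $e$ carrying $q$ vehicles has bounded travel time $l_e(q,\omega)$. In round $t$ the center issues mixed strategies $\pi^t=(\pi_i^t)_i$, the vehicles sample their paths independently, and a fresh i.i.d. state $\omega_t$ is drawn.

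The *report* $\ell^t=(\ell^t_{ip})$ lists the time vehicle $i$ would have needed on each path $p$, given the choices of the others. Let $L_{ip}(\pi)$ be its mean under $\pi$. With $q_e$ the load of link $e$, the expected Rosenthal potential [17]

$$\Phi(\pi)=\mathbb E\sum_e\sum_{q=1}^{q_e}l_e(q,\omega)$$

is multilinear and satisfies $\partial_{ip}\Phi-\partial_{ip'}\Phi=L_{ip}-L_{ip'}$.

**Definition 1.** A profile is a *rest point* if each vehicle is indifferent among the paths it uses. It is a *Nash equilibrium* if, in addition, no unused path is faster. An equilibrium is *regular* if unused paths are strictly slower and the Hessian of $\Phi$ on the face of used paths is nonsingular.

**Attack Model.** Fix a deterministic nondecreasing *budget* of positive integers $d_t$. In round $t$ the attacker, who knows the model and has seen the whole history including the current report, releases a set $\mathcal D_t$ of pending reports. Report $s$ must be released exactly once, unchanged, in one of the rounds $s,\dots,s+d_s-1$. The attacker may randomize.

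**Standing Assumption 1.** The learning rates are $\eta_t=\eta t^{-a}$, with $\eta>0$ and $0<a<1$.

Put

$$\tau_t=\sum_{s<t}\eta_s,\qquad \rho_t=\eta_td_t,\qquad b_t=\eta_td_t^2 .$$

**Definition 2.** An attack has *strength* $\beta\in(0,\infty)$ if it respects some budget with $b_t/\ln\tau_t\to\beta$, that is, $d_t\sim\sqrt{\beta(1-a)\ln t/\eta_t}$.

Strength is an asymptotic notion, so it permits an opening jam of any fixed length. An attack with bounded delays has every strength. For a budget of strength $\beta$ we have $\rho_t\asymp\sqrt{\eta_t\ln t}\to0$. Moreover, $\eta_t,d_t,\rho_t,b_t$ vary by factors $1+o(1)$ over intervals of bounded $\tau$-length.

## IV. Route Learning with Delayed Feedback

**Mirror Descent in Dual Coordinates.** With the entropic mirror map, the Delayed Mirror Descent (DMD) update of [1] is

$$\pi^{t+1}_{ip}\propto\pi^t_{ip}\exp\Big(-\eta_t\sum_{s\in\mathcal D_t}\ell^s_{ip}\Big).\tag{1}$$

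In dual coordinates this is an instance of

$$y_{t+1}=y_t+\eta_t\sum_{s\in\mathcal D_t}g_s,\qquad y_t\in\mathbb R^n,\quad |g_t|\le G.\tag{2}$$

The same recursion describes SGD and mirror descent with any Legendre mirror map, when the stochastic gradients are bounded.

Let $\mathcal F_t$ be the history before $g_t$ is drawn. Write $\nu_t$ and $m_t$ for the conditional law and mean of $g_t$, and put $\xi_t=g_t-m_t$. Let $\mathsf W$ denote the 1-Wasserstein distance. We place the equilibrium at $y=0$ and describe it by a matrix $A$, the linearized drift, and a law $\nu$, that of a report at equilibrium.

**Standing Assumption 2.** The matrix $A$ has no eigenvalue on the imaginary axis. The law $\nu$ is supported in $\{|g|\le G\}$, with mean zero and covariance $\Sigma\succ0$.

We will see that this assumption holds at every regular equilibrium.

**Virtual Iterate Setup.** Let $B_t$ be the sum of the reports pending at the start of round $t$. Define

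$$u_t=-B_t/d_t,\qquad x_t=y_t+\eta_tB_t=y_t-\rho_tu_t .$$

**Lemma 1.** Fix a budget of strength $\beta$. Under any attack respecting it:

(i) $|u_t|\le G$ and $x_{t+1}=x_t+\eta_t(g_t+o(\rho_t))$, with a deterministic bound on the error. Equivalently,

$$x_{t+1}=x_t+\eta_t\big[A(x_t+\rho_tu_t)+\xi_t+(m_t-Ay_t)+o(\rho_t)\big].\tag{3}$$

(ii) For each $\epsilon>0$, with conditional probability $1-o(1)$ given $\mathcal F_{t_0}$, uniformly as $t_0\to\infty$,

$$\Big|y_t-y_{t_0}-\sum_{s=t_0}^{t-1}\eta_sm_s\Big|\le\epsilon\tau_t\quad\text{for all }t\ge t_0 .$$

In particular, $y_t=\sum_{s<t}\eta_sm_s+o(\tau_t)$ almost surely.

*Proof.* Pending reports have indices in $(t-d_t,t)$, so $|u_t|\le G$. The sum released in round $t$ is $B_t+g_t-B_{t+1}$. Hence

$$x_{t+1}=x_t+\eta_tg_t+(\eta_{t+1}-\eta_t)B_{t+1}.$$

The last term has norm at most $\eta_tGd_{t+1}/t=\eta_t\,o(\rho_t)$, because $t\eta_t\to\infty$.

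By (i), the vector in (ii) differs from $\sum_{s=t_0}^{t-1}\eta_s\xi_s$ by $o(\tau_t)$. Since $\sum_{s<t}\eta_s^2\le\eta\tau_t$, Azuma's inequality bounds the probability that this sum exceeds $\epsilon\tau_t/2$ in norm by $2ne^{-c\tau_t}$. These bounds are summable. ∎

The next lemma handles the opening phase of an attack.

**Lemma 2.** Let $t_0$ be even. Let $(V_t)_{t_0/2\le t\le t_0}$ be real and adapted, with $V_{t_0/2}=v$ and $|V_{t+1}-V_t|\le C\eta_t$. Suppose its conditional drift is at most $-2c\eta_t$, with $c>0$, before some stopping time. Then with probability $1-o(1)$, up to and including that time,

$$V_t\le\big[v-c(\tau_t-\tau_{t_0/2})\big]+O(\eta_{t_0}\ln t_0).$$

If the drift condition is assumed only when $V_t\ge C\eta_t$, the bound holds with the bracket replaced by its positive part.

*Proof.* By Azuma's inequality and a union bound, with probability $1-o(1)$ the martingale part of every difference $V_t-V_s$ is at most

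$$C'\eta_{t_0}\sqrt{(t-s)\ln t_0}\le c(\tau_t-\tau_s)+O(\eta_{t_0}\ln t_0).$$

Apply this with $s=t_0/2$. For the second statement, let $s$ instead be the round after the last $r<t$ with $V_r<C\eta_r$, if there is one. ∎

## V. Vulnerability Analysis

**The Holding Capacity.** By sorting reports, the attacker can place $u_t$ approximately anywhere in the *zonoid*

$$Z=\Big\{\int\phi(g)\,g\,\nu(dg):\ 0\le\phi\le1\Big\}.$$

This set is compact and convex, with support function $h(\theta)=\int\langle\theta,g\rangle_+\,\nu(dg)$. Standing Assumption 2 gives $Z=-Z$ and $0\in\operatorname{int}Z$.

A *disturbance* is a right-continuous step function $w:[0,\infty)\to\mathbb R^n$ with finitely many steps and bounded support. Its *energy* is $\frac12\int w^\top\Sigma^{-1}w$.

**Definition 3.** An energy $E\ge0$ is *sustainable* if one can assign to each disturbance $w$ of energy at most $E$ a measurable $U[w]:[0,\infty)\to Z$ such that:

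- $U$ is causal: if $w=w'$ on $[0,s)$, then $U[w]=U[w']$ a.e. on $[0,s)$.
- The solution of the following equation with $X(0)=0$ is bounded on $[0,\infty)$:

$$\dot X=A(X+U[w])+w.\tag{4}$$

The *holding capacity* $\kappa=\kappa(A,\nu)$ is the supremum of the sustainable energies.

Linear changes of coordinates preserve $\kappa$.

**Lemma 3.** We have $\kappa>0$, and $\kappa<\infty$ exactly when the unstable subspace $\mathcal U$ of $A^\top$ is nonzero. If $\mathcal U\ne0$ and $A^\top=\lambda I$ on $\mathcal U$, as happens whenever $\dim\mathcal U=1$, then

$$\kappa=\lambda\min_{\theta\in\mathcal U\setminus\{0\}}\frac{h(\theta)^2}{\theta^\top\Sigma\theta}.\tag{5}$$

*Proof.* Take $\Sigma=I$. The feedback $U=-(I+A^{-1})X$ gives $\dot X=-X+w$, and it stays in $Z$ when the energy is small. Thus $\kappa>0$. If $\mathcal U=0$, then $U=0$ sustains every energy.

For $\theta\in\mathcal U\setminus\{0\}$, the vector $\theta_s=e^{-sA^\top}\theta$ decays exponentially, and

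$$\tfrac{d}{ds}\langle\theta_s,X\rangle=\langle A^\top\theta_s,U[w]\rangle+\langle\theta_s,w\rangle .$$

If $X$ is bounded, integration gives $\int\langle\theta_s,w\rangle\le\int h(A^\top\theta_s)$. Taking the supremum over $w$, every sustainable $E$ satisfies

$$2E\int_0^\infty|\theta_s|^2ds\le\Big(\int_0^\infty h(A^\top\theta_s)\,ds\Big)^2 .$$

This proves finiteness and the inequality $\le$ in (5).

For the converse, let $\Pi$ be the orthogonal projection onto $\mathcal U$, and let $\alpha$ be the minimum of $h$ on the unit sphere of $\mathcal U$. Then $\Pi A=\lambda\Pi$, and $\Pi Z$ contains the ball of radius $\alpha$ in $\mathcal U$. Put $r=|\Pi X|$ and fix $0<\epsilon<\alpha$. Use the least-norm $U\in Z$ with $\Pi U=-\alpha\Pi X/\max(r,\epsilon)$. While $r\in[\epsilon,\alpha]$, we have $\dot r\le-\lambda(\alpha-r)+|w|$, so

$$-\tfrac{d}{ds}\lambda(\alpha-r)^2\le-2\lambda^2(\alpha-r)^2+2\lambda(\alpha-r)|w|\le\tfrac12|w|^2 .$$

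Hence $r$ never reaches $\alpha$ if the energy is below $\lambda(\alpha-\epsilon)^2$. Since $\ker\Pi$ is the stable subspace of $A$, all of $X$ is then bounded. Let $\epsilon\to0$. ∎

Rescaling the noise leaves $\kappa$ unchanged, so larger noise of the same shape gives no protection. Formula (5) also grows with $\lambda$: a more strongly repelling equilibrium is easier to hold.

**The Sharp Threshold.**

**Theorem 1.** Suppose $\nu_t=\nu(y_t)$, where $\nu(y)$ has mean $Ay+o(|y|)$ and $\mathsf W(\nu(y),\nu)\to0$ as $y\to0$, with $\nu(0)=\nu$.

(i) If $\beta\kappa<1$, then $\mathbb P(y_t\to0)=0$ for every $y_1$ and every attack of strength $\beta$.

(ii) If $\beta\kappa>1$, then for every $y_1$ in a fixed neighborhood of $0$ and every $\delta>0$, some attack of strength $\beta$ gives $\mathbb P(y_t\to0)\ge1-\delta$.

The theorem rests on two propositions, proved in the Appendix. They do not require $\nu_t$ to be a function of $y_t$. Given a deterministic sequence $\varepsilon_t\to0$, call round $t$ *tame* if

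$$\mathsf W(\nu_t,\nu)\le\varepsilon_t\quad\text{and}\quad|m_t-Ay_t|\le\varepsilon_t\rho_t .$$

**Proposition 1.** If $\beta\kappa<1$, then under every attack of strength $\beta$ the event

$$\mathcal T=\{y_t\to0,\ \ \mathsf W(\nu_t,\nu)\to0,\ \ m_t=Ay_t+o(|y_t|+\rho_t)\}$$

has probability zero.

**Proposition 2.** Fix a budget of strength $\beta$ with $\beta\kappa>1$. There is $M$ such that the following holds for every sequence $\varepsilon_t\to0$. Suppose $|y_{t_0}|\le\varepsilon_{t_0}\rho_{t_0}$, and let $\zeta\le\infty$ be the first round from $t_0$ on that is not tame. Then some attack achieves

$$|y_t|\le M\rho_t\quad\text{for all }t_0\le t\le\zeta$$

with conditional probability $1-o(1)$, uniformly as $t_0\to\infty$. It respects the budget on all reports issued from $t_0$ on. It releases the older pending reports in the first round $t^\dagger\ge t_0$ with $d_{t^\dagger}\ge t_0^2$.

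The whole attack respects the budget $\max(d_t,t^\dagger)$, so it has strength $\beta$. The release in round $t^\dagger$ moves the iterate by at most

$$Gt_0\eta_{t^\dagger}\le G\rho_{t^\dagger}/t_0.\tag{6}$$

*Proof of Theorem 1.* Here $\mathcal T=\{y_t\to0\}$, which gives (i).

For (ii), hold all reports issued before $t_0/2$. In rounds $t_0/2\le t<t_0$, release $g_t$ at once if $\langle g_t,y_t\rangle<0$, and hold it otherwise. We use

$$|y+\eta_tg|\le|y|+\eta_t\langle y/|y|,g\rangle+\eta_t^2|g|^2/(2|y|).\tag{7}$$

For $y$ in a small ball around $0$, the quantity $\int\langle\theta,g\rangle_+\,\nu(y)(dg)$ is bounded below by a positive constant, uniformly over unit vectors $\theta$. So in that ball $|y_t|$ has drift at most $-2c\eta_t$ whenever $|y_t|\ge C\eta_t$. If $y_1$ lies in the ball of half the radius, Lemma 2 shows that with probability $1-o(1)$ the iterate stays in the ball and

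$$|y_{t_0}|=O(\eta_{t_0}\ln t_0)=o(\rho_{t_0}).$$

Choose $\varepsilon_t\to0$ slowly enough to cover this bound and to make every round with $|y_t|\le M\rho_t$ tame. On the success event of Proposition 2, $\zeta=\infty$ and $y_t\to0$. Now take $t_0$ large. ∎

**The Attacker Selects the Equilibrium.**

**Theorem 2.** Run (1) from any fully mixed profile $\pi^1$.

(i) Every regular equilibrium $\pi^*$ has a holding capacity $\kappa(\pi^*)>0$, which is finite exactly when $\pi^*$ is not pure. Over attacks of strength $\beta$,

$$\sup\mathbb P(\pi^t\to\pi^*)=\begin{cases}0,&\beta\kappa(\pi^*)<1,\\ 1,&\beta\kappa(\pi^*)>1.\end{cases}$$

(ii) Suppose the game has finitely many rest points and all its equilibria are regular. Then under every attack of any strength, $\pi^t$ converges almost surely to a Nash equilibrium. The limit is almost surely pure if $\beta\kappa(\pi^*)<1$ for every non-pure equilibrium $\pi^*$.

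*Proof.* **Coordinates.** For each $i$ fix a path $o_i$ used by $\pi_i^*$. For $p\ne o_i$, the score $\ln(\pi^t_{ip}/\pi^t_{io_i})$ follows (2) with report $\ell_{io_i}-\ell_{ip}$. Collect the scores of used paths, centered at $\pi^*$, in $y_t$, and those of unused paths in $z_t$. Call the corresponding reports $g$ and $g'$.

Let $\hat\nu$ be the law of $(g,g')$ under $\pi^*$, and let $\nu$ be its first marginal. Then $\mathbb Eg=0$ and $\mathbb Eg'\le-\Delta$ for some $\Delta>0$. Inequalities involving $g'$ and $z$ are coordinatewise.

On the face of used paths, the mean of $g$ has Jacobian $A=-HD$ at $y=0$. Here $H$ is the Hessian of $\Phi$ in the free coordinates $\pi_{ip}$ of the face, and $D\succ0$ is the block-diagonal Jacobian of the logit map. Thus the eigenvalues of $A$ are real and nonzero. Multilinearity makes the diagonal blocks of $H$ vanish, so $\operatorname{tr}A=0$. Hence $A$ has a positive eigenvalue unless $\pi^*$ is pure. In the pure case $y$ is empty, $\kappa=\infty$, and all conditions on $y$ below are vacuous.

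If $\langle\theta,g\rangle=0$ almost surely under $\pi^*$, the same holds under every profile in the face. Then $\theta^\top A=0$, so $\theta=0$. This gives $\Sigma\succ0$, and we set $\kappa(\pi^*)=\kappa(A,\nu)$. Near $\pi^*$,

$$m_t=Ay_t+O(|y_t|^2+e^{\max z_t}),\qquad \mathsf W(\nu_t,\nu)=O(|y_t|+e^{\max z_t}).\tag{8}$$

**Below the threshold.** On $\{\pi^t\to\pi^*\}$, Lemma 1(ii) gives $z_t\le-\Delta\tau_t/2$ eventually, almost surely. Then $e^{\max z_t}=o(\rho_t)$, so $\mathcal T$ occurs by (8). Proposition 1 applies.

**Above the threshold.** Hold all reports issued before $t_0/2$. As long as $|y_t|\le|y_1|+1$ and $z_t\le z_1+1$, every pure profile has probability at least $\chi$ times its probability under $\pi^*$, for a constant $\chi>0$. The law of the report then dominates $\chi\hat\nu$.

In rounds $t_0/2\le t<t_0$, the attacker therefore uses rejection sampling, holding the rejected reports, so that the released report has the sub-probability law

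$$\tfrac\chi2\big(1-\epsilon\langle y_t/|y_t|,g\rangle\big)\,\hat\nu(dg,dg').$$

Here $0/|0|=0$, and $\epsilon>0$ is a small constant. Each coordinate of $z_t$ has drift at most $-2c\eta_t$. By (7) and $\Sigma\succ0$, so does $|y_t|$ whenever $|y_t|\ge C\eta_t$. By Lemma 2, with probability $1-o(1)$ the two constraints persist and

$$|y_{t_0}|=o(\rho_{t_0}),\qquad z_{t_0}\le-c'\tau_{t_0},$$

for a constant $0<c'\le\Delta/2$.

Now apply Proposition 2. By (8), we may choose $\varepsilon_t$ to cover the bound on $y_{t_0}$ and to make tame every round satisfying

$$|y_t|\le M\rho_t,\qquad z_t\le-c'\tau_t/2.\tag{9}$$

Work on the success event of Proposition 2 and on the event of Lemma 1(ii) for $z$, with tolerance $c'/4$. The release of the old reports adds only $o(1)$ to the latter bound, by (6).

Suppose (9) holds in rounds $t_0,\dots,t-1$. Then $t\le\zeta$, which gives the first bound at $t$. In those rounds $g'$ had mean at most $-\Delta/2$, so $z_t\le-c'\tau_t+c'\tau_t/4+o(1)$, which gives the second. Thus (9) holds forever and $\pi^t\to\pi^*$. Taking $t_0$ large proves (i).

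**Convergence.** Apply Lemma 1 to the full vector of log-weights, and let $\tilde\pi^t$ be the logit image of the virtual iterate. Then $\tilde\pi^t-\pi^t\to0$, and Taylor expansion gives

$$\tilde\pi^{t+1}=\tilde\pi^t+\eta_t\big(R(\tilde\pi^t)+\tilde\xi_t+o(1)\big).$$

Here $R$ is the replicator field and the $\tilde\xi_t$ are bounded martingale differences.

We use [5, Props. 4.1 and 4.4, Rem. 4.5, Cor. 6.6]. Such a recursion on a compact invariant set, with $\sum\eta_t=\infty$ and $\eta_t\ln t\to0$, converges almost surely to a zero of the smooth field $R$, provided $R$ has a strict Lyapunov function and finitely many zeros. The zeros of our $R$ are the rest points, and along its flow $\dot\Phi=-\sum_i\operatorname{Var}_{p\sim\pi_i}L_{ip}$. So the result applies.

If a path $p$ were faster at the limit than a used path $p'$, Lemma 1(ii) would give $\ln(\pi^t_{ip}/\pi^t_{ip'})\to\infty$, which is impossible. The limit is therefore a Nash equilibrium. The last claim follows from (i). ∎

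**Two Examples.** Let two vehicles share two parallel links with $l(q)=q$. At the uniform equilibrium, $g$ is uniform on $\{\pm1\}^2$ and

$$A=-\tfrac12\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Formula (5), with $\lambda=\frac12$ and $\theta=(1,-1)$, gives $\kappa=1/16$. For $\eta_t=t^{-1/2}$ the critical delay is $t^{1/4}\sqrt{8\ln t}$. Below it, the strategies almost surely converge to separate links. Above it, the attacker can keep the vehicles on the same link half of the time.

Next, let $N\ge2$ vehicles share $N$ parallel links with $l(q)=q^4$. Every pure equilibrium has travel time $1$. At the uniform equilibrium the Hessian is a positive multiple of $(\mathbf 1\mathbf 1^\top-I)\otimes I$ on the tangent space, so this equilibrium is regular. Its mean travel time is

$$\mathbb E\big(1+\mathrm{Bin}(N-1,1/N)\big)^4\longrightarrow52\qquad(N\to\infty).$$

Unattacked DMD converges to it with probability zero, while an attack above the threshold imposes it with probability arbitrarily close to one.

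**Time Stamps Restore Avoidance.** Suppose reports carry authentic time stamps and the center knows a nondecreasing budget $\bar d_t$. It can then work in epochs, as in [15]. An epoch starting in round $t$ lasts $2\bar d_{2t}$ rounds, during which the iterate is frozen. At its end, the center applies only the reports issued in the first half, giving the $k$-th report it has ever kept the weight $\eta_k$. It skips epochs with $\bar d_{2t}>t$, so every kept report arrives in time.

**Corollary 1.** In the setting of Theorem 1, let $A$ have an unstable eigenvalue and let $\eta_t\bar d_t\to0$. Under every attack respecting $\bar d_t$, this scheme converges to $0$ with probability zero.

*Proof.* Index the kept reports by $k$. The sequence $x_k=y_1+\sum_{j<k}\eta_jg_j$ is an instance of (2) without delays. Let $\hat y_k$ be the frozen point at which $g_k$ was drawn. An epoch keeps $o(1/\eta_k)$ reports. By Azuma's inequality and Borel–Cantelli, almost surely on $\{\hat y_k\to0\}$,

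$$|x_k-\hat y_k|=o\big(|\hat y_k|+\sqrt{\eta_k\ln k}\big).$$

Thus $\mathcal T$ occurs for $(x_k)$. Apply Proposition 1 with any $\beta<1/\kappa$. ∎

## VI. Conclusion

Stochastic mirror descent is vulnerable to delay attacks through its choice of equilibrium. Control of that choice passes to the attacker when $\kappa\eta_td_t^2$ exceeds $\ln\tau_t$. The center can defend itself by keeping its learning rate below this level or by authenticating time stamps.

The critical case $\beta\kappa=1$ remains open, as do non-hyperbolic equilibria and unbounded noise. The threshold is sharp for every hyperbolic $A$, but we have a closed form for $\kappa$ only in the case covered by (5).

## Appendix

Throughout, we choose coordinates in which $\Sigma=I$.

### Proof of Proposition 1

Suppose $\mathbb P(\mathcal T)>0$. Let $t_k=\min\{t:\tau_t\ge k\}$.

**Step 1: convergence forces $x_t=O(\rho_t)$.** By the maximal Azuma inequality and Borel–Cantelli, the partial sums of $\eta_t\xi_t$ over $[t_k,t_{k+1})$ are almost surely $O(\sqrt{\eta_{t_k}\ln k})=O(\rho_{t_k})$.

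Put $X_k=x_{t_k}/\rho_{t_k}$. On $\mathcal T$, equation (3) and Grönwall's inequality give $|x_t|/\rho_t=O(1+|X_k|)$ on this interval, and

$$X_{k+1}=e^AX_k+O(1)+o(|X_k|).$$

Choose norms and a small $\epsilon>0$ so that $e^A$ expands its unstable subspace by a factor at least $1+3\epsilon$ and contracts its stable subspace by a factor at most $1-3\epsilon$. Let $p_k,q_k$ be the norms of the unstable and stable components of $X_k$. For some $C$ and all large $k$,

$$\begin{aligned}p_{k+1}&\ge(1+3\epsilon)p_k-\epsilon(p_k+q_k)-C,\\ q_{k+1}&\le(1-3\epsilon)q_k+\epsilon(p_k+q_k)+C.\end{aligned}$$

Hence $p_{k+1}-q_{k+1}\ge(1+\epsilon)(p_k-q_k)-2C$. If $p_k-q_k>2C/\epsilon$ for one large $k$, then $|X_k|$ grows exponentially. This is impossible, since $x_t\to0$ and $1/\rho_{t_k}$ grows polynomially in $k$. Therefore $p_k\le q_k+2C/\epsilon$ eventually. It follows that $q_{k+1}\le(1-\epsilon)q_k+3C$, so $X_k$ is bounded.

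By Egorov's theorem, there are now deterministic $M$ and $\varepsilon_t\to0$ such that, with positive probability, every late round is *good*: it is tame and $|x_t|\le M\rho_t$. Other rounds are *bad*. Goodness of round $t$ is $\mathcal F_t$-measurable.

**Step 2: there are histories from which escape is very unlikely.** Fix $\kappa<E<E'<1/\beta$. Suppose that for some integer $j$ and all $k\ge j$, almost surely,

$$\mathbb P\big(\text{a bad round occurs in }[t_k,t_{k+j})\mid\mathcal F_{t_k}\big)\ge e^{-E'b_{t_k}}=k^{-\beta E'+o(1)}.$$

These bounds are not summable along multiples of $j$. The conditional Borel–Cantelli lemma would then give infinitely many bad rounds almost surely, contradicting Step 1.

So for each $j$ there are $k_j\ge j$ and a history at round $t_{k_j}$ for which the inequality fails. Let $\mathbb P_j$ be the conditional law given that history. Write $\hat\eta,\rho,b$ for the values of $\eta_t,\rho_t,b_t$ at $t_{k_j}$, and put $s_t=\tau_t-\tau_{t_{k_j}}$. Let $\zeta$ be the first bad round from $t_{k_j}$ on. Round $t_{k_j}$ itself is good. All limits below are as $j\to\infty$.

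**Step 3: tilt the reports.** Fix a disturbance $w$ of energy at most $E$. For large $j$, define a probability measure by

$$\frac{d\mathbb P_j^w}{d\mathbb P_j}=e^\Lambda=\prod_{t_{k_j}\le t<\zeta}\big(1+\rho\langle w(s_t),\xi_t\rangle\big).$$

Only $O(1/\hat\eta)$ factors differ from one, and all are positive. Under $\mathbb P_j^w$, on $\{t<\zeta\}$, the conditional law of $g_t$ is within $o(1)$ of $\nu$, and

$$\mathbb E_j^w[\xi_t\mid\mathcal F_t]=\rho\,(w(s_t)+o(1)).\tag{10}$$

Since $(1+v)\ln(1+v)=v+v^2/2+O(|v|^3)$, the corresponding term of $\Lambda$ has conditional mean $\frac12\rho^2(|w(s_t)|^2+o(1))$ and conditional variance $O(\rho^2)$. As $\rho^2/\hat\eta=b$, the means sum to at most $(E+o(1))b$ and the variances to $O(b)$.

Take $E<E''<E'$. Chebyshev's inequality gives $\mathbb P_j^w(\Lambda>E''b)\to0$. For each fixed $S$, therefore,

$$\mathbb P_j^w(s_\zeta\le S)\le\mathbb P_j^w(\Lambda>E''b)+e^{(E''-E')b}\to0.\tag{11}$$

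**Step 4: average the attack.** For $s\in[s_t,s_{t+1})$ put

$$\bar X_j(s)=\mathbb E_j^w[x_{t\wedge\zeta}]/\rho,\qquad\bar u_j(s)=\mathbb E_j^w[u_t].$$

One step of $x$ has size $O(\hat\eta)=o(\rho)$, so $|\bar X_j|\le M+o(1)$ on compact intervals. Also $|\bar u_j|\le G$. Sum (3) up to $t\wedge\zeta$ and take expectations. By (10) and (11), uniformly on compact intervals,

$$\bar X_j(s)=\bar X_j(0)+\int_0^s\big[A(\bar X_j+\bar u_j)+w\big]+o(1).\tag{12}$$

Whatever the attack,

$$\langle\theta,u_t\rangle\le\frac1{d_t}\sum_{r=t-d_t}^{t-1}\langle-\theta,g_r\rangle_+ .$$

For fixed $s>0$ and large $j$, all these rounds lie after $t_{k_j}$, because $\rho\to0$. Step 3 thus gives

$$\limsup_j\langle\theta,\bar u_j(s)\rangle\le h(-\theta)=h(\theta).\tag{13}$$

Fix one nonprincipal ultrafilter on the integers $j$, the same for all $w$. Along it, let $V[w]$ be the weak-* limit of $\bar u_j$ in $L^\infty$, and let $X^0=\lim\bar X_j(0)$. The vector $X^0$ does not depend on $w$.

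By (13) and Fatou's lemma, $V[w]$ takes values in $Z$ a.e. It is causal, because $\bar u_j(s)$ depends only on $w$ restricted to $[0,s)$. By (12) and variation of constants, the solution of (4) with control $V[w]$ and initial value $X^0$ is bounded by $M$.

Finally, put $U[w]=\frac12(V[w]-V[-w])$. This map is causal and $Z$-valued, and by linearity it keeps the solution from $X(0)=0$ bounded. So $E$ is sustainable, contradicting $E>\kappa$. ∎

### Proof of Proposition 2

Choose $E$ and $\gamma\in(0,1)$ with $1/\beta<E<\gamma^2\kappa$. Let $\sigma>0$ be a small block length, fixed below, and put $K=\lceil\sigma^{-3/2}\rceil$. Constants in $O(\cdot)$ do not depend on $\sigma$. Terms $o(1)$ vanish as $t_0\to\infty$ with $\sigma$ fixed, uniformly over blocks.

Leave the reports issued before $t_0$ out of $B_t$. Then $x_{t_0}=y_{t_0}$, and (3) holds apart from the single jump (6), which is $o(\rho_{t^\dagger})$.

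Put $T_k=\tau_{t_0}+k\sigma$ and $t_k=\min\{t:\tau_t\ge T_k\}$. Block $k$ is $[t_k,t_{k+1})$. Define

$$X_k=\frac{x_{t_k}}{\rho_{t_k}},\qquad W_k=\frac1{\rho_{t_k}}\sum_{t_k\le t<t_{k+1}}\eta_t\xi_t\mathbf 1\{t<\zeta\}.$$

**The attack.** Lipschitz functions are dense in $L^1(\nu)$. So there is a finite list of Lipschitz functions $\phi:\mathbb R^n\to[0,1]$ for which the points $-\int\phi g\,d\nu$ are $\sqrt\sigma$-dense in $Z$.

At the start of block $k$, the attacker computes $Q_k,v_k$ from $W_0,\dots,W_{k-1}$ by Lemma 4 below. It sets

$$\hat u_k=v_k-(\sigma A)^{-1}(I+\sigma A)(X_k-Q_k)\tag{14}$$

and picks the listed function $\phi_k$ whose point is nearest to $\hat u_k$. Each report $g_t$ of the block is held until its deadline with probability $\phi_k(g_t)$, and is otherwise released at once.

**Three events.** With probability $1-o(1)$, the following hold for all $k\ge0$, with $C_1$ independent of $\sigma$:

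- (a) $\sum_{i=k}^{k+K-1}|W_i|^2\le2\sigma E$.
- (b) Every partial sum in the definition of $W_k$ has norm at most $C_1\sqrt\sigma$.
- (c) $|u_t+\int\phi_kg\,d\nu|\le\sqrt\sigma$ for every $t$ in block $k$ with $t_k+d_t\le t\le\zeta$.

For (a), we use Freedman's inequality [18]. A martingale started at zero, with increments bounded by $J$ and predictable variance at most $V$, exceeds $r$ with probability at most $\exp(-r^2/(2V+2Jr))$.

For a unit vector $(\theta_i)\in\mathbb R^{nK}$, apply it to $\sum_i\langle\theta_i,W_{k+i}\rangle$. Here $V=(1+o(1))\sigma/b_{t_k}$ and $J=O(1/d_{t_k})=o(1/b_{t_k})$. Take $r=(1-\epsilon)\sqrt{2\sigma E}$ and a union bound over an $\epsilon$-net of the sphere. Then (a) fails at $k$ with probability at most

$$C_{\sigma,\epsilon}\,T_k^{-(1-\epsilon)^2\beta E+o(1)}.$$

Choose $\epsilon$ with $(1-\epsilon)^2\beta E>1$. The sum over $k$ is then $o(1)$.

For (b), the squared increment bounds sum to $O(\sigma/b_{t_k})$. The maximal Azuma inequality gives failure probability at most $2nT_k^{-2}$ once $C_1$ is large.

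For (c), the pending reports are the held ones among $\{s<t:s+d_s>t\}$. This is a deterministic set of $(1+o(1))d_t$ rounds of block $k$. Before $\zeta$, each contributes conditional mean $\int\phi_kg\,d\nu+o(1)$ to $B_t$. Azuma's inequality bounds the failure probability at $t$ by $2ne^{-c\sigma d_t}$, whose sum over $t\ge t_0$ is $o(1)$.

**Tracking.** On these events we prove by induction that

$$|X_k-Q_k|\le C_2\sigma^{3/2}\quad\text{whenever }t_k\le\zeta.\tag{15}$$

This holds for $k=0$, since $X_0=o(1)$ and $Q_0=0$.

Assume it for $k$. Recall that $v_k\in\gamma Z$ and $0\in\operatorname{int}Z$. If $\sigma$ is small in terms of $C_2$, then

$$|X_k-Q_k|\le1\quad\text{and}\quad\hat u_k\in Z.\tag{16}$$

By (3), (b), the boundedness of $Q_k$ and Grönwall's inequality,

$$|x_t/\rho_{t_k}-X_k|=O(\sqrt\sigma)\quad\text{for }t_k\le t\le t_{k+1}\wedge\zeta.\tag{17}$$

Suppose $t_{k+1}\le\zeta$. By (c), $u_t=\hat u_k+O(\sqrt\sigma)$ throughout the block, except on an initial stretch of $\tau$-length $O(\rho_{t_k})=o(1)$. Summing (3) over the block gives

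$$X_{k+1}=X_k+\sigma A(X_k+\hat u_k)+W_k+O(\sigma^{3/2})+o(1).$$

Subtract (18) below, which applies by (a). The choice (14) cancels the terms in $X_k-Q_k$ exactly, leaving

$$X_{k+1}-Q_{k+1}=O(\sigma^{3/2})+o(1).$$

The implied constant uses only (16), so it does not depend on $C_2$. Choose $C_2$ larger than that constant, then $\sigma$ small, then $t_0$ large. This proves (15).

Finally, (17) and $|y_t-x_t|\le G\rho_t$ give $|y_t|\le M\rho_t$ for $t_0\le t\le\zeta$, with $M$ independent of $(\varepsilon_t)$. ∎

**Lemma 4.** Let $0<\gamma<1$ and $0<E<\gamma^2\kappa$. There is $C$ such that the following holds for every $\sigma\in(0,1)$, with $K=\lceil\sigma^{-3/2}\rceil$. There are measurable functions $Q_k\in\mathbb R^n$ and $v_k\in\gamma Z$ of $W_0,\dots,W_{k-1}$, with $Q_0=0$ and $|Q_k|\le C$, such that

$$|Q_{k+1}-Q_k-\sigma A(Q_k+v_k)-W_k|\le C\sigma^{3/2}\tag{18}$$

whenever every run of at most $K$ consecutive terms of $W_0,\dots,W_k$ satisfies $\sum|W_i|^2\le2\sigma E$.

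*Proof.* Take a map $U_0$ sustaining $E/\gamma^2$, and put

$$U[w]=\tfrac\gamma2\big(U_0[w/\gamma]-U_0[-w/\gamma]\big).$$

Then $U$ sustains $E$, takes values in $\gamma Z$, and satisfies $U[0]=0$.

Let $\Pi_-$ and $\Pi_+$ be the stable and unstable spectral projections of $A$, and put $f=AU[w]+w$. The bounded solution of (4) satisfies

$$X(s)=\int_0^se^{(s-r)A}\Pi_-f(r)\,dr-\int_s^\infty e^{(s-r)A}\Pi_+f(r)\,dr .$$

Both kernels decay exponentially. Hence $|X|\le M_0$ uniformly over disturbances of energy at most $E$.

Put $W_i=0$ for $i<0$. Round the coordinates of $W_i$ toward zero to obtain $\hat W_i\in\sigma^{3/2}\mathbb Z^n$. For each integer $j$, start a copy of (4) from zero at the beginning of block $j$. Run it for $K$ blocks of length $\sigma$, with disturbance $\hat W_k/\sigma$ during block $k$. Under the hypothesis on the $W_i$, the energy it has received is at most $E$.

Let $X_k^j$ be the state of copy $j$ at the start of block $k$, and let $u_k^j$ be its average control during that block. By causality, $X_{k+1}^j$ and $u_k^j$ are determined by $\hat W_j,\dots,\hat W_k$, with later values replaced by zero. They are measurable because the grid is countable. Within a block the state moves by $O(\sigma+|W_k|)=O(\sqrt\sigma)$, so

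$$X_{k+1}^j=X_k^j+\sigma A(X_k^j+u_k^j)+W_k+O(\sigma^{3/2}).$$

Average the $K$ active copies:

$$P_k=\frac1K\sum_{j=k-K+1}^kX_k^j,\qquad v_{k+1}=\frac1K\sum_{j=k-K+1}^ku_k^j\in\gamma Z .$$

Causality and $U[0]=0$ give $P_0=v_0=0$. Replacing the oldest copy by a new one changes the average state by at most $M_0/K\le M_0\sigma^{3/2}$. Hence

$$P_{k+1}=P_k+\sigma A(P_k+v_{k+1})+W_k+O(\sigma^{3/2}).$$

Set $Q_k=P_k-\sigma Av_k$. Then $Q_k$ is bounded and

$$Q_{k+1}=Q_k+\sigma A(Q_k+v_k)+W_k+\sigma^2A^2v_k+O(\sigma^{3/2}),$$

which is (18). If the hypothesis on the $W_i$ ever fails, set all later $Q_k$ and $v_k$ to zero. ∎
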